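# Real sums of squares whose rational certificates need exponentially many terms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sum of squares, Exact certificates, Hilbert's 17th problem, Number fields, Lower bounds

**Abstract.** A polynomial with rational coefficients can be a sum of squares over the reals without being one over the rationals. Artin's theorem still provides an exact rational certificate, by allowing denominators. In this paper we show that this certificate can be exponentially larger than the real one. For every $s\ge1$ we give an explicit integer quartic in $4s+2$ variables that is a sum of squares over a real number field. Every proof over $\mathbb Q$ that it is bounded below, by a sum of squares of rational functions, contains a polynomial of degree at least $s+1$ with at least $(5/4)^s/(s+1)$ terms. This holds in every rational affine coordinate system. It also holds for different denominators, for factored expressions, and for quantifier-free proofs with case distinctions. The degree bound is tight up to a constant factor. Furthermore, we extend Hillar's descent theorem from totally real fields to all real number fields, at the price of a multiplier whose degree we bound explicitly.

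## 1. Introduction

A basic task in computational real algebra is to prove that a polynomial $p(x)\in\mathbb Q[x]$ is nonnegative on $\mathbb R^n$. The most widely used method is to search for a sum of squares (SOS) decomposition by semidefinite programming. The search is numerical, so its output has to be converted into an identity that can be checked in exact arithmetic. Peyrl and Parrilo [16] showed that rounding and projecting achieves this when the semidefinite program is strictly feasible. They left the remaining case for future research.

Sturmfels asked whether a rational polynomial that is a real SOS is always a rational SOS. Hillar [8] proved this for decompositions over a totally real number field (see also [17]). Scheiderer [19] found the first counterexamples. Laplagne later gave counterexamples over a cubic field [11] and strictly positive ones [12]. Methods that recover rational solutions of degenerate problems, when such solutions exist, are described in [11,14]. Approximate membership in the SOS cone can be decided in polynomial time [6].

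The counterexamples do not say how much is lost by insisting on rational numbers. By Artin's theorem [1], every nonnegative $p\in\mathbb Q[x]$ is a sum of squares of rational functions over $\mathbb Q$, and the hybrid method of Kaltofen, Li, Yang and Zhi [9] computes such representations. In optimization one can also give up a little of the lower bound being certified. Answering a question of Roy, Scheiderer showed that his forms of degree $2d$ become rational SOS after multiplication by a form of degree $2d-2$ [19, Theorem 3.3]. This less than doubles the degree. It was therefore conceivable that a real decomposition can always be traded for a rational certificate of comparable degree, and hence of polynomial size when the degree is fixed.

The general bounds for Hilbert's 17th problem do not decide this. Lombardi, Perrucci and Roy [13] bound the degrees over any ordered field by a tower of five exponentials. Blekherman, Gouveia and Pfeiffer [2] constructed nonnegative quartics in $n$ variables with no SOS multiplier of degree at most $2\lfloor n/2\rfloor-4$. Grigoriev and Vorobjov [7] proved exponential degree bounds for Positivstellensatz refutations. These lower bounds hold for real coefficients, so they do not separate $\mathbb Q$ from $\mathbb R$.

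In this paper we show that no such trade is possible. Our contributions are as follows:

- We construct an explicit quartic $p_s\in\mathbb Z[x]$ in $4s+2$ variables such that $p_s-\frac12$ is a real SOS. For every rational $\gamma$, any certificate over $\mathbb Q$ for $p_s+\gamma\ge0$ contains a polynomial of degree at least $s+1$ with at least $(5/4)^s/(s+1)$ terms. Certificates are understood in the broad sense of Section 2.2. See Theorem 4 and Corollary 5 for the precise statements.
- For $s\ge2$ the same bounds hold over all real number fields of degree less than $2s+1$, all totally real fields, and all real fields solvable by radicals. One field of degree $2s+1$ already gives a polynomial SOS decomposition.
- We give a rational SOS multiplier of degree at most $8s$ for $p_s$, so the linear degree bound has the right order. For an arbitrary rational polynomial that is a SOS over a real number field, we bound the degree of a rational multiplier in terms of the signature of the field (Theorem 12).
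- We show that Scheiderer's forms of degree $2d$ in $2d$ variables, with full symmetric Galois group, need denominators of degree at least $\binom d2$ (Proposition 10).

The lower bounds concern polynomials, or their factors, written out in monomials. They do not apply to certificates that use auxiliary variables or straight-line programs.

The proof combines Newton polytopes, in the spirit of Reznick [18], with Scheiderer's use of Galois conjugation. It produces a system of signs that behaves like a real point at which $p_s+\gamma$ is negative, until one tests it on a large polynomial. The signs are read off from initial forms, as in the Baer–Krull construction of orderings [3]. The example itself is modeled on Springer's theorem on extensions of odd degree [20]. To count terms we use Kayal's shifted partial derivatives [10], which Forbes [5] applied to leading monomials in a similar way.

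Section 2 recalls the necessary background and defines certificates. The lower bounds are presented in Section 3 and the upper bounds in Section 4. The estimate for the number of terms is proved in Appendix A.

### 1.1. Notation

#### 1.1.1. Fields

Throughout, $F$ is a subfield of $\mathbb R$ with the induced order, and $\mathrm i=\sqrt{-1}$. The Galois group of a separable polynomial of degree $D$ is regarded as a subgroup of the symmetric group $S_D$. The alternating group is denoted by $A_D$.

#### 1.1.2. Polynomials

We write $F[x]=F[x_1,\dots,x_n]$, and $F(x)$ for its field of fractions. A polynomial in $\mathbb C[x]$ is *real* if its coefficients are real. An *affine coordinate system over $F$* is a tuple $z=(z_1,\dots,z_n)$ of polynomials of degree one that generate $F[x]$. The *number of terms* of $g$ in $z$ is the number of monomials $z^\beta$ with nonzero coefficient in $g$. The *Newton polytope* of $g$ is the convex hull of its exponent vectors.

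## 2. Sums of squares and certificates of nonnegativity

### 2.1. Rational sums of squares

We call $p\in\mathbb Q[x]$ a *rational SOS* if it is a sum of squares in $\mathbb Q[x]$. Positive rational weights may be allowed, since positive rationals are sums of squares. More generally, an element of a number field that is positive in all real embeddings is a sum of squares in that field [1]. A *rational SOS multiplier* for $p$ is a nonzero rational SOS $h$ such that $hp$ is a rational SOS.

We need one result from Galois theory.

**Theorem 1** (Osada [15]). *For every $D\ge2$, the Galois group of $T^D-T-1$ over $\mathbb Q$ is $S_D$.*

### 2.2. Certificates

A lower bound for one format of certificate leaves open whether a slightly different format avoids it. We therefore record only which polynomials a proof mentions, and allow any reasoning about their signs.

Let $p\in F[x]$ be nonzero, and let $\mathcal A$ be a finite set of nonzero polynomials in $F[x]$. Let $G$ be the multiplicative subgroup of $F(x)^*$ generated by $F^*$, $p$ and $\mathcal A$. A *sign assignment* is a homomorphism $\sigma:G\to\{\pm1\}$ with two properties:

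1. $\sigma(c)$ is the sign of $c$ for all $c\in F^*$.
2. If $r_1,\dots,r_N\in G$, $N\ge1$, and $\sigma(r_j)=1$ for all $j$, then $r_1+\dots+r_N\ne0$.

We call $\mathcal A$ a *certificate for $p$ over $F$* if $\sigma(p)=1$ for every sign assignment $\sigma$.

Any real point at which neither $p$ nor a member of $\mathcal A$ vanishes defines a sign assignment. These points are dense, so a polynomial with a certificate is nonnegative. The next proposition shows that the usual exact proofs are certificates.

**Proposition 2.** *In each of the following cases $\mathcal A$ is a certificate for $p$ over $F$.*

(i) *$p=\sum_j c_jr_j^2$ with $0<c_j\in F$ and $r_j\in G$.*

(ii) *$p\sum_l c'_lh_l^2=\sum_jc_jg_j^2$ with nonempty sums, $0<c_j,c'_l\in F$ and $g_j,h_l\in G$.*

(iii) *The statement $p\ge0$ follows by propositional logic from finitely many of the following axioms, all involving only elements of $G\cup\{0\}$: the signs of constants, trichotomy, the sign rules for products and quotients, and the rule that a sum of nonnegative terms is nonnegative, and is positive if one term is. Expressions that are equal in $F(x)$ are identified.*

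**Proof.** Suppose that $\sigma(p)=-1$. In cases (i) and (ii), move the left-hand side to the right. This gives a vanishing sum of elements of sign $1$, which is impossible.

In case (iii), declare $r>0$ to be true if $\sigma(r)=1$, and $r=0$ to be true if $r$ is the zero function. Properties 1 and 2 make all the axioms true, while $p\ge0$ is false. □

In (i), the set $\mathcal A$ may consist of the numerators and denominators of the $r_j$, or only of their irreducible factors. Case (ii) includes SOS multipliers and Stengle's certificates [21]. Case (iii) allows lemmas, cancellation and arbitrarily many case distinctions, as in dynamical proofs in the theory of ordered fields [4].

## 3. Lower bounds for rational certificates

Fix $s\ge1$ and put
$$D=2s+1,\qquad n=2D,\qquad C=4D^4.$$
Our variables $x=(a_0,\dots,a_{D-1},b_0,\dots,b_{D-1})$ are the coefficients of $a(T)=\sum_l a_lT^l$ and $b(T)=\sum_l b_lT^l$. Given a monic $m\in F[T]$ of degree $D$, define quadratic forms $q_l\in F[x]$ by
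$$a(T)^2+b(T)^2\equiv q_0+q_1T+\dots+q_{D-1}T^{D-1}\pmod{m(T)},\tag{1}$$
and set
$$p^m=1+q_0+C\sum_{l=1}^{D-1}q_l^2.\tag{2}$$

We write $p_s$ for the polynomial $p^m$ with $m=T^D-T-1$. Its coefficients are integers bounded by a polynomial in $s$. This $m$ is negative on $(-\infty,1]$ and increasing on $[1,\infty)$, so it has exactly one real root. Each complex root $\theta$ satisfies $\theta^{D-1}=1+1/\theta$, and therefore
$$|\theta|^l\le2\qquad(0\le l\le D-1).\tag{3}$$

**Example 1.** For $s=1$ we have $p_1=1+q_0+324(q_1^2+q_2^2)$, where
$$\begin{aligned}
q_0&=a_0^2+2a_1a_2+b_0^2+2b_1b_2,\\
q_1&=2a_0a_1+2a_1a_2+a_2^2+2b_0b_1+2b_1b_2+b_2^2,\\
q_2&=a_1^2+2a_0a_2+a_2^2+b_1^2+2b_0b_2+b_2^2.
\end{aligned}$$

**Proposition 3.** *If $m$ has a real root $\theta$ with $|\theta|^l\le3$ for $1\le l\le D-1$, then $p^m-\frac12$ is a real SOS. The polynomial $p_s-\frac12$ is a SOS over $\mathbb Q(\theta)$, where $\theta$ is the real root of $T^D-T-1$.*

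**Proof.** Put $\ell=\sum_{l\ge1}\theta^lq_l$ and $\kappa=\sum_{l=1}^{D-1}\theta^{2l}$. By (1), $q_0=a(\theta)^2+b(\theta)^2-\ell$. Lagrange's identity for $\kappa\sum_{l\ge1}q_l^2-\ell^2$ then gives
$$p^m-\tfrac12=a(\theta)^2+b(\theta)^2+\tfrac12(1-\ell)^2+\tfrac12\sum_{1\le j<l}(\theta^jq_l-\theta^lq_j)^2+\Bigl(C-\frac\kappa2\Bigr)\sum_{l\ge1}q_l^2 .$$
The last weight is positive because $\kappa\le9(D-1)$. For $p_s$, the field $\mathbb Q(\theta)$ has only one real embedding, so this weight is a sum of squares in it. □

The lower bound requires the following hypothesis.

**Assumption 1.** The polynomial $m\in F[T]$ is separable, has exactly one real root, and its Galois group over $F$ contains $A_D$.

**Theorem 4.** *Let Assumption 1 hold and let $\gamma\in F$. Every certificate for $p^m+\gamma$ over $F$ contains a polynomial $g$ such that*

(i) *$\deg g\ge s+1$, and*

(ii) *$g$ has at least $(5/4)^s/(s+1)$ terms in every affine coordinate system over $F$.*

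The proof occupies Sections 3.1–3.3. We first state what the theorem means for $p_s$.

**Corollary 5.** *The conclusion of Theorem 4 holds for $p_s$ over $F=\mathbb Q$. If $s\ge2$, it also holds over every $F\subset\mathbb R$ that has degree less than $D$ over $\mathbb Q$, or consists of totally real algebraic numbers, or consists of numbers expressible by radicals.*

**Proof.** The case $F=\mathbb Q$ follows from Theorem 1. Let $D\ge5$, and let $L$ be the splitting field of $T^D-T-1$ over $\mathbb Q$. The Galois group over $F$ is $\operatorname{Gal}(L/L\cap F)$.

In the first case this subgroup has index less than $D$ in $S_D$, so it contains $A_D$. In the other cases, $L\cap F$ lies in the largest totally real subfield of $L$, or in its largest solvable subextension. Both are Galois over $\mathbb Q$ and different from $L$. They correspond to nontrivial normal subgroups of $S_D$, and these contain $A_D$. □

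Consider the computation of a certified lower bound, as in [16, Example 4]. The real SOS bound for $p_s$ is at least $\frac12$. For $s\ge2$, however, $p_s+\gamma$ is not a rational SOS for any $\gamma\in\mathbb Q$, since the squares would be squares of quadratics. Likewise, every rational SOS multiplier for $p_s+\gamma$ has degree at least $2s-2$. No amount of slack in the bound helps.

### 3.1. Initial forms

We work under Assumption 1. Label the roots of $m$ as $\theta_j$, $-s\le j\le s$, so that $\theta_{-j}=\overline{\theta_j}$. Thus $\theta_0$ is the real root. The linear forms
$$u_j=a(\theta_j)+\mathrm i\,b(\theta_j),\qquad v_j=a(\theta_j)-\mathrm i\,b(\theta_j)$$
are coordinates on $\mathbb C^n$, because the Vandermonde matrix of the roots is invertible. Complex conjugation of coefficients exchanges $u_j$ and $v_{-j}$. By (1),
$$u_jv_j=\sum_{l=0}^{D-1}q_l\,\theta_j^l\qquad(-s\le j\le s).\tag{4}$$

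The *weight* of a monomial $u^\mu v^\nu$ is $\alpha=\mu-\nu\in\mathbb Z^D$. Let $W(g)$ be the set of weights of the monomials of $g$. We grade $\mathbb C[x]$ by
$$\delta=(\delta_s,\dots,\delta_1),\qquad \delta_j=\alpha_j-\alpha_{-j},$$
and order these degrees lexicographically. For $g\neq0$, the *initial form* $\operatorname{in}(g)$ is the homogeneous component of $g$ of largest degree $\delta$.

Clearly $\operatorname{in}(gh)=\operatorname{in}(g)\operatorname{in}(h)$. Conjugation replaces $\alpha_j$ by $-\alpha_{-j}$, so it preserves the grading. Hence the initial form of a real polynomial is real.

We say that $g$ *detects the real root* if some weight $\alpha$ of $\operatorname{in}(g)$ has $\alpha_0\ne0$. Galois symmetry forces such a weight to have many nonzero entries.

**Lemma 6.** *Let $0\neq g\in F[x]$.*

(i) *$W(g)$ is invariant under even permutations of the indices $j$.*

(ii) *If $\alpha$ is a weight of $\operatorname{in}(g)$ with $\alpha_0\ne0$, then $\alpha_j\neq0$ for at least $s+1$ indices $j$. At least $s$ of them satisfy $|j|<s$.*

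**Proof.** The Galois group of $m$ over $F(\mathrm i)$ has index at most two in the group over $F$. Since $A_D$ has no subgroup of index two, it still contains $A_D$. Its elements act on coefficients, fix $g$, and permute the $u_j$ and the $v_j$ in the same way as the roots. This proves (i).

For (ii), suppose first that the entries of $\alpha$ are pairwise distinct. Then at most one of them vanishes, and the claim follows. (For $s=1$, the required index with $|j|<s$ is $j=0$.)

Otherwise $\alpha$ is fixed by a transposition, so by (i) every permutation of $\alpha$ lies in $W(g)$. Let $j>0$. If $\alpha_j<\alpha_0$, exchanging these two entries increases $\delta_j$ and leaves the other coordinates of $\delta$ unchanged. This contradicts maximality. The same argument excludes $\alpha_{-j}>\alpha_0$. Hence
$$\alpha_{-j}\le\alpha_0\le\alpha_j\qquad(j>0).$$
If $\alpha_0>0$, then $\alpha_0,\dots,\alpha_s$ are positive. If $\alpha_0<0$, then $\alpha_{-s},\dots,\alpha_0$ are negative. □

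### 3.2. A false sign assignment

The nonnegativity of $p^m$ rests on the inequality $u_0v_0=a(\theta_0)^2+b(\theta_0)^2\ge0$. If no polynomial in a proof detects the real root, we can pretend that $u_0v_0$ is negative.

**Proposition 7.** *Every certificate for $p^m+\gamma$ over $F$ contains a polynomial that detects the real root.*

**Proof.** Put $f=p^m+\gamma$, and suppose that no member of $\mathcal A$ detects the real root. Let $R\subset\mathbb C[x]$ be the ring spanned by the monomials with $\alpha_0=0$. It is generated by the $4s+1$ algebraically independent real polynomials
$$u_0v_0,\qquad \frac{u_j+v_{-j}}2,\qquad \frac{u_j-v_{-j}}{2\mathrm i}\qquad(j\ne0).\tag{5}$$
A real element of $R$ has real coefficients in these generators. Assigning arbitrary real values to (5) therefore defines a homomorphism $\chi:R\to\mathbb C$ that is real on real polynomials.

By assumption, $\operatorname{in}(g)\in R$ for all $g\in\mathcal A$. By (4), each $q_l$ is a linear combination of the products $u_jv_j$. So $f$ has weight zero, and $\operatorname{in}(f)=f\in R$.

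Choose a real number $\tau<-1-\gamma$ and set
$$\chi(u_0v_0)=\tau,\qquad \chi(u_j)=\chi(v_{-j})=\begin{cases}1&j>0,\\ \tau&j<0.\end{cases}$$
Then $\chi(u_jv_j)=\tau$ for all $j$. Equation (4) gives $\chi(q_0)=\tau$ and $\chi(q_l)=0$ for $l\ge1$. Thus $\chi(f)=1+\tau+\gamma<0$.

After a small generic real perturbation of the values of (5), we still have $\chi(f)<0$, and in addition $\chi(\operatorname{in}g)\ne0$ for all $g\in\mathcal A$. Since initial forms are multiplicative, the rule
$$\sigma(g)=\operatorname{sign}\chi(\operatorname{in}g)$$
extends from the generators to a homomorphism $\sigma:G\to\{\pm1\}$. It gives constants their usual signs, and $\sigma(f)=-1$.

It remains to check property 2. Suppose that $g_1+\dots+g_N=0$ with $g_j\in G$ and $\sigma(g_j)=1$. After multiplying by the square of a common denominator, we may assume that each $g_j$ is a product of generators of $G$. Let $I$ be the set of indices for which $\operatorname{in}(g_j)$ has the largest degree $\delta$. Then $\sum_{j\in I}\operatorname{in}(g_j)=0$. Applying $\chi$ gives a vanishing sum of positive numbers, a contradiction.

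Hence $\sigma$ is a sign assignment with $\sigma(f)=-1$, and $\mathcal A$ is not a certificate. □

### 3.3. Degree and number of terms

Lemma 6 bounds the degree of a polynomial that detects the real root. The number of terms is a more delicate matter, since it is counted in coordinates over $F$, and polynomials of very high degree may have few terms.

**Proposition 8.** *If $g\in F[x]$ detects the real root, then $g$ has at least $(5/4)^s/(s+1)$ terms in every affine coordinate system over $F$.*

The proof is given in Appendix A.

**Proof of Theorem 4.** By Proposition 7, the certificate contains a polynomial $g$ that detects the real root. By Lemma 6(ii), some monomial of $g$ involves at least $s+1$ of the variables $u_j,v_j$, which gives (i). Part (ii) is Proposition 8. □

### 3.4. Two further lower bounds

By turning a coefficient of $m$ into a variable, we obtain a statement over $\mathbb R$. Unlike the multiplier bound of [2], it allows each square to have its own denominator.

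**Corollary 9.** *Let $P(c,x)=p^{m_c}(x)$ with $m_c=T^D-cT-1$. This integer polynomial has degree six, and $P\ge\frac12$ on $\mathbb R^{n+1}$. In every representation $P=\sum_j(g_j/h_j)^2$ with nonzero $g_j,h_j\in\mathbb R[c,x]$, one of the $g_j,h_j$ has degree at least $s+1$ and at least $(5/4)^s/(s+1)$ terms.*

**Proof.** The reduction (1) uses only $T^{D+l}\equiv cT^{l+1}+T^l$ for $l\le D-2$. So the $q_l$ are affine in $c$, and $P$ has degree six.

We have $m_c(0)=-1$, $m_c(1)=-c$ and $m_c(-1)=c-2$. If $c\le0$ or $c\ge2$, there is a root in $[-1,1]$. If $0<c<2$, every root with $|\theta|>1$ satisfies $|\theta|^{D-1}=|c+1/\theta|<3$. Proposition 3 now gives $P\ge\frac12$.

The Galois group of $m_c$ over $\mathbb C(c)$ is the monodromy group of $T\mapsto(T^D-1)/T$. The critical points of this map over finite values are the simple roots of $(D-1)T^D+1$. Their critical values $-D/((D-1)T)$ are distinct. The group is therefore transitive and generated by transpositions, so it is $S_D$.

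Let $F_0$ be the field generated by the coefficients of the $g_j,h_j$. Choose a real $c_0$ that is transcendental over $F_0$, and so close to $1$ that $m_{c_0}$ has exactly one real root. Assumption 1 holds over $F=F_0(c_0)$. The substitution $c=c_0$ annihilates none of the $g_j,h_j$, and it increases neither degrees nor numbers of terms. Theorem 4 and Proposition 2(i) finish the proof. □

Initial forms also apply to the norm forms of [19], which are sums of two real squares.

**Proposition 10.** *Let $\vartheta$ be an algebraic number of degree $2d$ whose minimal polynomial has no real root and has Galois group $S_{2d}$. Let $f$ be the norm of $x_1+\vartheta x_2+\dots+\vartheta^{2d-1}x_{2d}$. In every representation $f=\sum_j(g_j/h_j)^2$ over $\mathbb Q$, some $h_j$ has degree at least $\binom d2$. Every rational SOS multiplier for $f$ has degree at least $d(d-1)$.*

**Proof.** Write $f=\prod_{j=1}^d\lambda_j\lambda_{-j}$, where the $\lambda_{\pm j}$ are the conjugate linear forms and $\lambda_{-j}=\overline{\lambda_j}$. They are coordinates on $\mathbb C^{2d}$. Give $\lambda^\mu$ the degree $(\mu_1+\mu_{-1},\dots,\mu_d+\mu_{-d})$. Let $\Delta(g)$ be the lexicographically largest degree occurring in $g$.

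Initial forms of real polynomials are again real, so they cannot cancel in a sum of squares. Also $\Delta(f)=(2,\dots,2)$. Either kind of representation therefore yields $g,h\in\mathbb Q[x]$ with
$$\Delta(g)-\Delta(h)=(1,\dots,1).$$
Here $h$ is one of the denominators, or $h^2$ is one of the squares in the multiplier.

The exponent set of a rational polynomial is invariant under $S_{2d}$. An exchange of two entries shows that an exponent $\mu$ of largest degree satisfies
$$\min(\mu_j,\mu_{-j})\ge\max(\mu_{j+1},\mu_{-j-1})\qquad(1\le j<d).$$
Hence $\Delta_j\ge\Delta_{j+1}$, and equality forces $\Delta_j$ to be even. If $\Delta_j(h)=\Delta_{j+1}(h)$, the same equality holds for $g$. Then $\Delta_j(g)$ and $\Delta_j(h)$ are both even, although they differ by one. So the entries of $\Delta(h)$ decrease strictly, and $\deg h\ge0+1+\dots+(d-1)$. □

In particular, for these forms and $d\ge3$, none of the multipliers of degree $2d-2$ found in [19] is itself a rational SOS.

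## 4. Constructing rational certificates

We now turn to upper bounds, first for the quartics $p_s$ and then in general.

### 4.1. A multiplier of linear degree

**Proposition 11.** *The polynomial $p_s$ has a rational SOS multiplier of degree at most $8s$.*

**Proof.** Write $p=p_s$ and put
$$\rho=1+C\sum_{l\ge1}q_l^2,\qquad \ell_j=\sum_{l\ge1}\theta_j^lq_l .$$
Then $u_jv_j=p-(\rho-\ell_j)$ by (4). Let $E_k$ be the $k$-th elementary symmetric function of the $D$ polynomials $\rho-\ell_j$.

By symmetry in the roots, $\prod_ju_j=A+\mathrm iB$ and $\prod_jv_j=A-\mathrm iB$ with $A,B\in\mathbb Q[x]$. Expanding $\prod_ju_jv_j$ in powers of $p$, we obtain
$$p\sum_{k\text{ even}}E_k\,p^{D-1-k}=A^2+B^2+\sum_{k\text{ odd}}E_k\,p^{D-k}.\tag{6}$$
All powers of $p$ inside the sums are even, and the sum on the left has degree at most $4(D-1)=8s$. Since $E_0=1$, it suffices to show that each $E_k$ is a rational SOS.

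Put $t_l=4D^2q_l$ for $l\ge1$. Since $C=(2D^2)^2$, both $\rho+t_l$ and $\rho-t_l$ are rational SOS. The identity
$$2(XY\pm UV)=(X\pm U)(Y+V)+(X\mp U)(Y-V)$$
shows by induction that $\rho^{|\beta|}\pm t^\beta$ is a rational SOS for every monomial $t^\beta$.

Expand $E_k=\sum_\beta c_\beta\rho^{k-|\beta|}t^\beta$. The $c_\beta$ are rational by symmetry, and $c_0=\binom Dk$. By (3), the absolute values of the coefficients of $\ell_j$, as a linear form in the $t_l$, sum to at most $1/(2D)$. Hence
$$\sum_{\beta\ne0}|c_\beta|\le\binom Dk\Bigl(\bigl(1+\tfrac1{2D}\bigr)^k-1\Bigr)<c_0 .$$
It follows that
$$E_k=\Bigl(c_0-\sum_{\beta\neq0}|c_\beta|\Bigr)\rho^k+\sum_{\beta\ne0}|c_\beta|\,\rho^{k-|\beta|}\bigl(\rho^{|\beta|}+\operatorname{sign}(c_\beta)\,t^\beta\bigr)$$
is a rational SOS. □

Thus the least degree of a rational SOS multiplier for $p_s$ lies between $2s-2$ and $8s$, whereas over $\mathbb R$ it is zero.

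### 4.2. Descent from a real number field

Scheiderer's proof of Hillar's theorem [19, Section 1] uses the trace form, which is positive definite for a totally real field. In general the trace form has negative directions. We avoid them by solving a linear system.

**Theorem 12.** *Let $K$ be a number field with $r_1\ge1$ real embeddings and $r_2$ pairs of nonreal embeddings. Let $f\in\mathbb Q[x_1,\dots,x_n]$ have degree $2d$ and be a SOS in $K[x]$. If $e\ge0$ is an integer with*
$$r_2\binom{n+e+d}{n}<(r_1+r_2)\binom{n+e}{n},\tag{7}$$
*then $f$ has a rational SOS multiplier of degree at most $2e$. In particular, there is one of degree at most $2nd\,(1+r_2/r_1)$.*

**Proof.** Write $f=g_1^2+\dots+g_N^2$ with $g_j\in K[x]$. Since $K$ has a real embedding, $\deg g_j\le d$.

There are symmetric integer matrices $X_1,\dots,X_N$ of size $M=2^N$ with $X_j^2=I$ and $X_jX_l=-X_lX_j$ for $j\ne l$. For example, let $X_j$ act on the exterior algebra of $\mathbb Q^N$ as multiplication by the $j$-th basis vector plus the transpose of that map. The symmetric matrix $X=\sum_jg_jX_j$ satisfies $X^2=fI$.

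The quadratic form $\operatorname{Tr}_{K/\mathbb Q}(y^2)$ on $K$ has $r_1+r_2$ positive and $r_2$ negative squares. Choose a rational subspace $K_+\subset K$ of codimension $r_2$ on which it is positive definite. Let $K_+[x]$ denote the polynomials with coefficients in $K_+$, and apply the trace coefficientwise. Diagonalizing the form on $K_+$ shows that $\operatorname{Tr}(y^2)$ is a nonzero rational SOS for every nonzero $y\in K_+[x]$.

We look for a vector $w\in K_+[x]^M$ of degree at most $e$ with $Xw\in K_+[x]^M$. This is a homogeneous linear system over $\mathbb Q$ with $M(r_1+r_2)\binom{n+e}n$ unknowns and $Mr_2\binom{n+e+d}n$ equations. By (7) it has a solution $w\ne0$. Then
$$h=\operatorname{Tr}(w^{\mathrm T}w)\qquad\text{and}\qquad hf=\operatorname{Tr}\bigl((Xw)^{\mathrm T}(Xw)\bigr)$$
are rational SOS, with $h\neq0$ and $\deg h\le2e$.

For the last claim, note that $e=0$ satisfies (7) if $r_2=0$. If $r_2>0$, we use
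$$\binom{n+e+d}n\Big/\binom{n+e}n=\prod_{j=1}^n\Bigl(1+\frac d{e+j}\Bigr)\le\exp\frac{nd}{e+1}.$$
So (7) holds for $e=\lfloor nd/\ln(1+r_1/r_2)\rfloor$. This is at most $nd(1+r_2/r_1)$, because $\ln(1+y)\ge y/(1+y)$. □

For $r_2=0$ we recover Hillar's theorem. More generally, $f$ is itself a rational SOS whenever $r_1+r_2>r_2\binom{n+d}n$.

**Example 2.** The ternary quartic of [19, Example 2.8] is a SOS over a field with $r_1=4$ and $r_2=1$. After dehomogenization we have $n=d=2$. For $e=0$, condition (7) reads $6<5$ and fails. For $e=1$ it reads $10<15$ and holds. Theorem 12 thus gives a quadratic multiplier, which is the optimal degree for this polynomial.

## 5. Conclusion and outlook

We showed that a real SOS decomposition of a rational quartic does not imply a rational certificate with polynomially many terms. The obstruction survives any loss in the certified bound, any rational affine change of coordinates, and the use of denominators and case distinctions. A general rounding method for problems that are not strictly feasible must therefore accept exponentially long output or leave this class of certificates. Algebraic constants are one way to leave it, and Proposition 3 shows that a single constant can remove the whole gap.

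Two questions remain open. Our quartics are strictly positive but have real zeros at infinity, and we have not proved a similar separation for positive definite forms. Also, the bound of Theorem 12 depends on the field of the real decomposition, whose degree can be very large. It would be of interest to know whether every rational polynomial that is a real SOS has a rational SOS multiplier of degree polynomial in $n$ and $d$ alone.

## Appendix A. Proof of Proposition 8

**Proof.** Let $z$ be an affine coordinate system over $F$, and let $g$ have $t$ terms in $z$. We bound a space of shifted derivatives from above using $t$, and from below using Lemma 6.

(i) *A limit space.* Split the variables $u_j,v_j$ into
$$y^+=(u_s,v_{-s}),\qquad y^-=(v_s,u_{-s}),\qquad w=(u_j,v_j)_{|j|<s}.$$
These have $\delta_s=1$, $-1$ and $0$, respectively. Let $e$ be the largest value of $\delta_s$ on the monomials of $g$, and let $\hat g(y^+,w,y^-)$ be the sum of the terms attaining it.

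Write
$$z_l=P_l(y^+)+M_l(w)+R_l(y^-),$$
with $P_l,R_l$ linear and $M_l$ affine. Each $z_l$ involves some $u_j$ or some $v_j$. Since $A_D$ is transitive, Lemma 6(i) shows that it involves $u_s$ or $v_{-s}$. Hence $P_l\ne0$.

Choose generic $\eta^+,\eta^-\in\mathbb C^2$. Then $c_l=P_l(\eta^+)\ne0$ for all $l$. Moreover, the monomials of
$$g_0(w)=\hat g(\eta^+,w,\eta^-)$$
are exactly the $w$-parts of the monomials of $\hat g$.

Let $\varepsilon$ be an indeterminate. Make the invertible change of variables
$$y^+=\varepsilon^{-1}\eta^++w',\qquad y^-=\varepsilon y$$
over $\mathbb C(\varepsilon)$, and put $\omega=(w',w)$. In the new variables $(\omega,y)$,
$$z_l=\varepsilon^{-1}c_l+B_l(\omega)+\varepsilon R_l(y),\tag{A.1}$$
where $B_l$ is affine with coefficients in $\mathbb C$.

Call a polynomial $f\in\mathbb C(\varepsilon)[\omega,y]$ *regular* if its coefficients have no pole at $\varepsilon=0$. In that case write $f^0$ for its value at $\varepsilon=0$. Let $V$ be the $\mathbb C(\varepsilon)$-span of the $t$ monomials in $z$ that occur in $g$, and let
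$$V^0=\{f^0: f\in V\text{ regular}\}.$$
Regular polynomials with linearly independent values at $\varepsilon=0$ are linearly independent over $\mathbb C(\varepsilon)$. Thus $\dim_{\mathbb C}V^0\le t$. The polynomial $\varepsilon^eg$ is regular, and its value at $\varepsilon=0$ is $\hat g(\eta^+,w,y)$. So this value lies in $V^0$.

(ii) *Derivatives.* Let $\mathcal P_k$ be the space of complex polynomials in $\omega$ of degree at most $k$. Write $\mathcal P_kV^0$ for the span of the products. We claim that
$$\frac{\partial}{\partial w_r}V^0\subseteq\mathcal P_1V^0\tag{A.2}$$
for each variable $w_r$ in $w$.

Let $f\in V$ be regular. Each $\partial/\partial z_l$ is a complex linear combination of the operators $\partial/\partial\omega_k$ and $\varepsilon^{-1}\partial/\partial y_k$. Hence $\phi_l=\varepsilon\,\partial f/\partial z_l$ is regular.

Being spanned by monomials in $z$, the space $V$ is stable under $z_l\,\partial/\partial z_l$. So $V$ contains
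$$f_l=\frac{\varepsilon^2}{c_l}\,z_l\frac{\partial f}{\partial z_l}=\phi_l+\varepsilon\frac{B_l}{c_l}\phi_l+\varepsilon^2\frac{R_l}{c_l}\phi_l,$$
where we used (A.1). In particular, $\phi_l^0=f_l^0\in V^0$.

Put $\xi_l=\partial B_l/\partial w_r\in\mathbb C$. The chain rule gives $\partial f/\partial w_r=\varepsilon^{-1}\sum_l\xi_l\phi_l$, and therefore
$$\varepsilon^{-1}\sum_l\xi_lf_l=\frac{\partial f}{\partial w_r}+\sum_l\xi_l\frac{B_l}{c_l}\phi_l+\varepsilon\sum_l\xi_l\frac{R_l}{c_l}\phi_l .$$
The left-hand side lies in $V$, and the right-hand side is regular. Setting $\varepsilon=0$ proves (A.2).

By the product rule and induction, every derivative of order $k$ of $\hat g(\eta^+,w,y)$ with respect to $w$ lies in $\mathcal P_kV^0$.

(iii) *A vertex with many variables.* The monomials of $\operatorname{in}(g)$ are the monomials of $\hat g$ that maximize $(\delta_{s-1},\dots,\delta_1)$ lexicographically. This vector depends only on the $w$-part. Hence their $w$-parts are the exponents of $g_0$ lying on a certain face of its Newton polytope.

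Since $g$ detects the real root, the linear function $\alpha_0$ does not vanish identically on this face. So it is nonzero at a vertex $\beta$ of the face. By Lemma 6(ii), the set $S$ of variables occurring in $w^\beta$ has cardinality $N\ge s$.

Now set $y=\eta^-$ and $w'=0$, and set the variables of $w$ outside $S$ to zero. This commutes with derivatives in the variables of $S$. It maps $\hat g(\eta^+,w,y)$ to a polynomial $H$ whose Newton polytope still has the vertex $\beta$. It maps $V^0$ to a space $V^1$ of dimension at most $t$. From now on, $\mathcal P_k$ refers to the $N$ variables in $S$. By (ii), all derivatives of $H$ of order $k$ lie in $\mathcal P_kV^1$.

(iv) *Counting.* Order the monomials by a generic linear function of their exponents for which $w^\beta$ is the leading monomial of $H$. Fix $0\le k\le s$. Consider the polynomials
$$w^{\zeta}\,\partial_IH,$$
where $I\subseteq S$ has $k$ elements, $\partial_I$ differentiates once in each variable of $I$, and $w^\zeta$ is a monomial of degree at most $N-k$ in the variables of $S\setminus I$.

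The leading exponent of such a polynomial is $\beta+\zeta-\mathbf 1_I$, where $\mathbf 1_I$ is the indicator vector of $I$. This exponent determines $I$ and $\zeta$, so the polynomials are linearly independent. They all lie in $\mathcal P_NV^1$. Therefore
$$\binom Nk\binom{2N-2k}{N-k}\le t\binom{2N}N\le t\,4^k\binom{2N-2k}{N-k}.$$
It follows that $t\ge\binom sk4^{-k}$. Summing over $k=0,\dots,s$ gives $(s+1)\,t\ge(5/4)^s$. □
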